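\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\vt}{\vartheta}
\newcommand{\gb}{\overline{\gamma}}
\newcommand{\ue}{\underline{\epsilon}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Smoothing-Independent Convergence of the Trust-Region Algorithm for SPOQ $\ell_p$-over-$\ell_q$ Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ratios of $\ell_p$ and $\ell_q$ (quasi-)norms measure sparsity regardless of scale. The SPOQ penalty of Cherni, Chouzenoux, Duval and Pesquet makes them differentiable through three smoothing parameters. Their trust-region algorithm converges for each fixed positive choice of these parameters, but the analysis degenerates as the parameters approach zero. We prove a bound on the total length of the iterates that does not degenerate. It holds for all $p\in\,]0,2[$ and $q\ge2$, for inexact updates, and uniformly over semi-algebraic families of convex data terms. In the mass spectrometry model, it is also independent of the dictionary and of the observations. Away from the origin, a uniform bound persists when the smoothing is driven to zero during the run, geometrically or by any power law, although the metrics may then be unbounded. With suitable schedules, the iterates converge to a critical point of the unsmoothed problem. For $p<1$, criticality is relative to the support unless a qualification condition holds. An example shows that monotonicity of the schedule is not enough for convergence.
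\end{abstract}

\begin{IEEEkeywords}
Continuation, finite length, nonconvex optimization, norm ratio, o-minimal structure, sparsity, variable metric.
\end{IEEEkeywords}

\section{Introduction and background}

\subsection{Norm ratios and their smoothing}
The number of nonzero entries of a signal does not change under rescaling. Norm ratios share this property, which makes them attractive for sparse recovery, but they are nonconvex and, for $p<1$, not Lipschitz. A smoothed $\ell_1$-over-$\ell_2$ ratio was introduced in \cite{soot}. Cherni \emph{et al.} \cite{spoq} extended it to the SPOQ family, and designed a trust-region version (TR-VMFB) of the variable metric forward-backward algorithm \cite{vmfb}. Their main result \cite[Thm.~1]{spoq} states that the iterates converge to a critical point when the data term is convex and semi-algebraic, the constraint set is compact, and the smoothing parameters $(\alpha,\beta,\eta)$ are fixed and positive. A block version appears in \cite{pend}.

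These results rely on the Kurdyka-\L{}ojasiewicz (KL) method \cite{abs}. Its constants involve the extreme eigenvalues of the metrics and the Lipschitz constant of the gradient, which is about $10^{12}$ in the experiments of \cite{spoq}. They give no uniform control for small smoothing, and say nothing about the exact ratio.

\subsection{Guarantees beyond fixed smoothing}
Exact ratios have been treated by other algorithms, for an $\ell_1$ numerator in \cite{zyp,zhw}, and under affine constraints in \cite{yh}. Vanishing smoothing is classical in reweighted least squares, where \cite{ddfg} proves convergence under a null space property. For reweighted $\ell_1$ methods, \cite{wzw} handles a smooth data term and geometric decay. The closest work on continuation is that of Tao \cite{tao}. It proves finite length for a fractional splitting method with a Lipschitz numerator, scalar stepsizes, and Moreau parameters of order $k^{-s}$, $1/2<s\le1$. Counterexamples for that method are given in \cite{tao2}. The KL theory of \cite{fgp} allows unbounded metrics, but still controls their condition numbers. Those of TR-VMFB grow like $\alpha^{p-2}$ near sparse signals.

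Uniform length bounds are known for gradient flows \cite{kur,dak} and, given a Lipschitz gradient, for gradient sequences \cite{bdlm,josz}. They come from comparing trajectories with a \emph{talweg}, a curve of points where the gradient is nearly smallest on each level set. We borrow this idea. We also differentiate the value of the majorizing model, in the spirit of \cite{bp}, and add the smoothing parameters to the potential, as in \cite{wzw,tao}.

\subsection{Contribution and outline}
We strengthen \cite[Thm.~1]{spoq} in two ways.
\begin{itemize}
\item For fixed smoothing, the updates that start in $[-\varrho,\varrho]^N$ have total length at most $\Lambda(\varrho+\eta)$. The constant $\Lambda$ does not depend on $(\alpha,\beta,\eta)$ or on the trust-region settings, and is uniform over families of data (Theorem~\ref{th:fixed}). No compactness is assumed.
\item Away from the origin, the smoothing may tend to zero geometrically, or like $k^{-s}$ for any $s>0$. The length, measured in the possibly unbounded metrics of the algorithm, remains uniformly bounded (Theorem~\ref{th:var}). The limit satisfies a first-order condition for the exact ratio (Theorem~\ref{th:crit}).
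\end{itemize}
The main observation is that, along a talweg of algorithmic steps, each coordinate of the displacement has a controlled logarithmic derivative. Such a bound holds in all diagonal metrics at once, whatever their conditioning. Our constants are not explicit and depend on $N$.

Section~\ref{s:form} sets up the problem and gives estimates on the penalty. Section~\ref{s:alg} contains the convergence analysis. Section~\ref{s:app} applies it to the mass spectrometry model and exhibits a monotone schedule for which convergence fails.

\section{Problem formulation}\label{s:form}

\subsection{Sparse signal reconstruction}
Let $\Phi\colon\R^N\to\,]-\infty,+\infty]$ be proper, convex and lower semicontinuous. It gathers the data fidelity term and the constraints. We seek to minimize
\[
\Omega_\vt=\Psi_\vt+\Phi,
\]
where $\Psi_\vt$ is the penalty defined below. A point is \emph{critical} for a function if $0$ is a Fr\'echet subgradient there. For $\alpha,\beta,\eta>0$, this means $-\nabla\Psi_\vt(x)\in\partial\Phi(x)$, as in \cite{spoq}. We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_A^2=u^\top Au$, and $\iota_E$ for the indicator function of a set $E$.

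\subsection{SPOQ penalty and its metric}
Fix $p\in\,]0,2[$ and $q\in[2,+\infty[$. We encode the smoothing by $\vt=(\alpha^p,\beta^p,\eta^q)$, whose entries are positive except when we pass to a limit. With $\sigma_n=(x_n^2+\alpha^2)^{1/2}$, set
\[
S(x)=\beta^p+\sum_{n=1}^N(\sigma_n^p-\alpha^p),\qquad
T(x)=\eta^q+\sum_{n=1}^N|x_n|^q,\qquad
\Psi_\vt=\frac1p\log S-\frac1q\log T.
\]
Thus $\Psi_0(x)=\log(\|x\|_p/\|x\|_q)$. For a radius $\rho\ge0$, the metric of \cite{spoq} is
\[
A_{\vt,\rho}(x)=\chi I+W,\qquad
\chi=\frac{q-1}{(\eta^q+\rho^q)^{2/q}},\qquad
W=\frac{\Diag\big((\sigma_n^{p-2})_n\big)}{S(x)}.
\]

\subsection{Mathematical properties}

\subsubsection{Estimates in the metric}
Measured in this metric, the first two derivatives of the penalty are bounded independently of $\vt$.

\begin{proposition}\label{p:met}
Let $0\le\rho\le\|x\|_q$ and $A=A_{\vt,\rho}(x)$.\\
(i) $\|\nabla\Psi_\vt(x)\|_{A^{-1}}\le1+\sqrt{2/p}$ and $-3A\preceq\nabla^2\Psi_\vt(x)\preceq3A$.\\
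(ii) If $\|z\|_q\ge\rho$, then $\Psi_\vt(z)\le\Psi_\vt(x)+\langle\nabla\Psi_\vt(x),z-x\rangle+\frac12\|z-x\|_A^2$.
\end{proposition}
\begin{proof}See Appendix~\ref{a:met}.\end{proof}

Item (ii) is \cite[Prop.~2(ii)]{spoq}. We include a proof because the segment $[x,z]$ may leave the region where the Hessian bound used there applies.

\subsubsection{Dependence on the smoothing}
The exact ratio is undefined at the origin. Given $H\ge1$, we therefore call \emph{$H$-regular} the two product sets $X\times P$ of pairs $(x,\vt)$ defined by $\|x\|\le H$ and $\alpha,\beta,\eta\in\,]0,H]$, together with
\[
\text{either}\quad\|x\|\ge1/H,\qquad\text{or}\quad\min\{\beta,\eta\}\ge1/H.
\]

\begin{proposition}\label{p:par}
Let $X\times P$ be $H$-regular. There is $C_0$, depending only on $(N,p,q,H)$, such that $1/C_0\le S,T\le C_0$ and $W\succeq I/C_0$ on $X\times P$. Moreover, for $x,z\in X$, $\vt\in P$ and $i\in\{1,2,3\}$, with $W$ evaluated at $x$,
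\begin{gather}
|\partial_{\vt_i}\Psi_\vt(x)|\le C_0,\qquad
\|\partial_{\vt_i}\nabla\Psi_\vt(x)\|_{W^{-1}}\le C_0\vt_i^{-1/2},\label{e:par1}\\
|\partial_{\vt_i}\Psi_\vt(z)-\partial_{\vt_i}\Psi_\vt(x)|\le C_0\vt_i^{-1/2}\|z-x\|_W.\label{e:par2}
\end{gather}
\end{proposition}
\begin{proof}See Appendix~\ref{a:par}.\end{proof}

\section{Minimization algorithm}\label{s:alg}

\subsection{Preliminaries}
\emph{Definable} refers to the o-minimal structure $\R_{\rm an}^{\R}$ \cite{mil}. It contains all semi-algebraic sets, each real power function, and the logarithm restricted to any compact subinterval of $]0,+\infty[$. It is polynomially bounded: a definable function of one variable grows at most polynomially at infinity. A family $(f_\omega)$ is definable if $(\omega,x)\mapsto f_\omega(x)$ is, where $\omega$ is a finite-dimensional parameter.

We use three standard facts \cite{vdd}. First-order constructions, such as infima, derivatives and subdifferentials, preserve definability. Points can be chosen definably in a definable family of nonempty sets. Finally, in a definable family of functions of one variable, each domain splits definably into a uniformly bounded number of points and intervals on which the function is $\mathcal C^1$ and monotone.

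We also need the preparation theorem \cite{vds}: if $f(\omega,\tau)$ is definable, with $\tau\in\R$, then its domain is covered by finitely many definable sets, on each of which
\begin{equation}\label{e:prep}
f(\omega,\tau)=b(\omega)\,|\tau-\zeta(\omega)|^{\nu}\,u(\omega,\tau),\qquad|u-1|<1/2,
\end{equation}
with $\nu\in\R$ and $b,\zeta,u$ definable.

From now on, definable objects depend definably on parameters that we omit from the notation. The letter $C$ denotes positive constants that may change from line to line. They may depend on the families involved, but \emph{never on the values of the parameters}. For $Z\subset\R$, let $d_Z$ be the distance to $Z$. Estimates of the following type are known in Lipschitz geometry, see e.g.\ \cite{nv}.

\begin{lemma}\label{l:log}
Consider finitely many definable families of functions of $\tau$. There is a definable nonempty set $Z$ with at most $C$ points, containing the boundary points of their domains, such that between points of $Z$ each of these functions $f$ is $\mathcal C^1$, monotone, and satisfies
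\begin{equation}\label{e:log}
|\dot f(\tau)|\le C|f(\tau)|/d_Z(\tau).
\end{equation}
The two unbounded components of $\R\setminus Z$ are included in this statement.
\end{lemma}
\begin{proof}
Put in $Z$ the point $0$, the centers $\zeta(\omega)$, and the boundary points of the fibers of the sets in \eqref{e:prep}. Add points so that, on each remaining interval, $f$ is monotone, $u$ is $\mathcal C^1$, and $\dot u$ is monotone and of constant sign. On one side of $\tau$, we then have $|\dot u|\ge|\dot u(\tau)|$ over a length $d_Z(\tau)$. Hence $|\dot u(\tau)|d_Z(\tau)\le1$, and \eqref{e:log} holds with the constant $|\nu|+2$.
\end{proof}

We call such a set $Z$ \emph{adapted}. It stays adapted when enlarged. By Gronwall's inequality, $f$ vanishes everywhere or nowhere on each interval, and for $\tau\notin Z$ and $\epsilon\in\,]0,1[$,
\begin{equation}\label{e:dbl}
|\tau'-\tau|\le\epsilon\,d_Z(\tau)\quad\Longrightarrow\quad
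(1-\epsilon)^C|f(\tau)|\le|f(\tau')|\le(1-\epsilon)^{-C}|f(\tau)|.
\end{equation}

\subsection{Algorithm with variable smoothing}
Choose $x_0\in\dom\Phi$, an integer $B\ge1$, $\theta\in\,]0,1[$, stepsizes $\gamma_k\in[\underline\gamma,2-\gb]$ with $\underline\gamma,\gb>0$, and a schedule $(\vt_k)_{k\in\N}$. At iteration $k$, TR-VMFB tries the radii $\rho=\theta^{i-1}\|x_k\|_q$ for $1\le i<B$, and then $\rho=0$.\footnote{In \cite{spoq} the first radius is printed as $\|x_k\|_q^q$. The $q$-th root is needed for $x_k$ to lie in the trust region, as the proof there requires.} For each radius it computes
\begin{equation}\label{e:alg}
z=\argmin_{u\in\R^N}\ \Phi(u)+\langle\nabla\Psi_{\vt_k}(x_k),u\rangle+\frac1{2\gamma_k}\|u-x_k\|^2_{A_{\vt_k,\rho}(x_k)}.
\end{equation}
The first $z$ with $\|z\|_q\ge\rho$ becomes $x_{k+1}$. A constant schedule gives \cite[Alg.~1]{spoq}.

We only use the following properties, which allow inexact updates. Fix $\kappa>0$. Consider a tuple $(\vt,\rho,x,z,r)$ with $x\in\dom\Phi$, $r\in\partial\Phi(z)$ and $0\le\rho\le\min\{\|x\|_q,\|z\|_q\}$. Write
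\begin{gather*}
A=A_{\vt,\rho}(x),\qquad a=\lambda_{\min}(A),\qquad g=\nabla\Psi_\vt(x),\\
\Delta=z-x,\qquad\delta=\|\Delta\|_A,\qquad h=\Phi(x)-\Phi(z)-\langle g,\Delta\rangle.
\end{gather*}
We call the tuple a \emph{step} if
\begin{equation}\label{e:step}
\delta^2\le(2-\gb)h\qquad\text{and}\qquad\|g+r\|_{A^{-1}}\le\kappa\delta.
\end{equation}
A \emph{run} is a sequence of steps $(\vt_k,\rho_k,x_k,x_{k+1},r_k)$, and its associated quantities carry the index $k$.

Exact updates form a run with $\kappa=1/\underline\gamma$. Indeed, \eqref{e:alg} gives $r=-g-\gamma_k^{-1}A\Delta\in\partial\Phi(z)$, and convexity gives $h\ge\delta^2/\gamma_k$. The inexact updates of \cite[Alg.~2]{spoq} also form a run, after dividing their constant $\kappa$ by $\inf_k\sqrt{a_k}$.

\subsection{Convergence analysis for fixed smoothing}

\begin{assumption}\label{as:1}
The function $\Phi$ belongs to a given definable family, and $\sup_k\Phi(x_k)-\inf_k\Phi(x_k)\le H$, where $H\ge1$.
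\end{assumption}

\begin{remark}
In the setting of \cite[Thm.~1]{spoq}, this holds for some $H$. Indeed, $\Phi$ is bounded below and $\Psi_\vt$ is bounded on the compact constraint set, and the objective decreases by Lemma~\ref{l:desc}.
\end{remark}

Treating an additive constant in $\Phi$ as one more parameter, we assume that $0\le\Phi(x_k)\le H$. \emph{All steps considered below satisfy $\Phi(x),\Phi(z)\in[0,H]$.} Constants may depend on $(N,p,q,\gb,\kappa,H)$. Set $\mu=\gb/2\in\,]0,1[$.

\begin{lemma}\label{l:desc}
Every step satisfies $\delta^2\le2h\le C$ and $\Omega_\vt(z)\le\Omega_\vt(x)-\mu h$.
\end{lemma}
\begin{proof}
Proposition~\ref{p:met}(i) gives $h\le H+C\sqrt h$, so $h$ is bounded. Independently of $H$, Proposition~\ref{p:met}(ii) gives $\Omega_\vt(z)\le\Omega_\vt(x)-h+\delta^2/2$. We conclude with \eqref{e:step}.
\end{proof}

The next lemma replaces the relative error condition of the KL method. It never compares the metric at $z$ with the metric at $x$.

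\begin{lemma}\label{l:curve}
Let $\tau\mapsto(\vt,\rho,x,z,r)$ be a definable curve of steps. Let $Z$ be adapted to $h$, $\Phi(x)$, $\Phi(z)$ and the entries of $\vt$, $x$, $\Delta$. Then, outside $Z$,
\begin{equation}\label{e:curve}
\Big|\frac{d}{d\tau}\Omega_\vt(x)-\langle\partial_\vt\Psi_\vt(x),\dot\vt\rangle\Big|
\le C\sqrt h\,\Big(\|\dot x\|_A+\|\partial_\vt\nabla\Psi_\vt(x)\,\dot\vt\|_{A^{-1}}\Big)+\frac{Ch}{d_Z}.
\end{equation}
\end{lemma}
\begin{proof}
The function $\tau'\mapsto\Phi(z(\tau'))-\langle r(\tau),z(\tau')\rangle$ is minimal at $\tau$, so $\frac{d}{d\tau}\Phi(z)=\langle r,\dot z\rangle$. Differentiating $\Phi(x)=\Phi(z)+\langle g,\Delta\rangle+h$ yields
\[
\frac{d}{d\tau}\Phi(x)+\langle g,\dot x\rangle=\langle g+r,\dot x+\dot\Delta\rangle+\langle\dot g,\Delta\rangle+\dot h.
\]
The left side is the quantity to be bounded. Since $A$ is diagonal, applying \eqref{e:log} to each $\Delta_n$ gives $\|\dot\Delta\|_A\le C\delta/d_Z$. Similarly, $|\dot h|\le Ch/d_Z$. By Proposition~\ref{p:met}(i),
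$\|\dot g\|_{A^{-1}}\le3\|\dot x\|_A+\|\partial_\vt\nabla\Psi_\vt(x)\dot\vt\|_{A^{-1}}$.
It remains to use \eqref{e:step}.
\end{proof}

We now turn an inequality along curves into a potential.

\begin{lemma}\label{l:pot}
Consider a definable family of sets of steps, with a parameter $R>0$. Let $t$, $\tilde h$, $\tilde a$ be definable functions on these sets, with $|t|\le C$, $0\le\tilde h\le C$ and $\tilde a\ge1/(CR^2)$. Suppose that every definable curve in these sets, parametrized by the value of $t$, satisfies
\begin{equation}\label{e:hyp}
1\le C\Big(\sqrt{\tilde a\tilde h}\;v+\tilde h/d_Z\Big)
\end{equation}
outside an adapted set $Z$, where $v\ge0$ has a definable primitive and $\int v\le CR$. Then there is a definable, nondecreasing, absolutely continuous function $\psi\colon\R\to[0,CR]$ such that, for every step in the set with $\tilde h>0$,
\begin{equation}\label{e:pot}
\psi'\ge(\tilde a\tilde h)^{-1/2}\quad\text{almost everywhere on }[t-\tilde h,t].
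\end{equation}
\end{lemma}
\begin{proof}
Let $m(t)$ be the infimum of $(\tilde a\tilde h)^{1/2}$ over the steps with value $t$, with $m(t)=+\infty$ if there is none. Introduce a parameter $\epsilon>0$, and set $m_\epsilon=2m$ where $m>0$ and $m_\epsilon=\epsilon$ where $m=0$. Wherever $m$ is finite, choose definably a step with value $t$ and $(\tilde a\tilde h)^{1/2}\le m_\epsilon(t)$. This step has $\tilde h\le CR^2m_\epsilon^2$. Thus \eqref{e:hyp} gives $1\le C(m_\epsilon v+R^2m_\epsilon^2/d_Z)$, and so
\begin{equation}\label{e:tal}
1/m_\epsilon\le C\big(v+R\,d_Z^{-1/2}\big).
\end{equation}
Let $I$ be a fixed bounded interval containing all the intervals $[t-\tilde h,t]$. The right side of \eqref{e:tal} has integral at most $CR$ on $I$, uniformly in $\epsilon$. Hence the definable set $\{m=0\}$ is negligible, so it has at most $C$ points.

Now fix $\epsilon=1$. Enlarge $Z$ so that it contains $\{m=0\}$ and is adapted to $1/m$, with $1/\infty=0$. Take a step with $\tilde h>0$, and $t'\in[t-\tilde h,t]\setminus Z$. If $\tilde h\le d_Z(t)/2$, then \eqref{e:dbl} gives
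\[
(\tilde a\tilde h)^{-1/2}\le1/m(t)\le C/m(t').
\]
Otherwise $d_Z(t')\le3\tilde h$, so $(\tilde a\tilde h)^{-1/2}\le CR\,d_Z(t')^{-1/2}$. By \eqref{e:tal}, we can take for $\psi$ the primitive of $C(v+Rd_Z^{-1/2})\mathbf 1_I$ that vanishes at $-\infty$. It is definable, because $d_Z^{-1/2}$ has primitive $\pm2d_Z^{1/2}$ on each of at most $C$ intervals.
\end{proof}

\begin{theorem}\label{th:fixed}
There is a constant $\Lambda$, depending only on $(N,p,q,\gb,\kappa,H)$ and on the family in Assumption~\ref{as:1}, with the following property. For every $(\alpha,\beta,\eta)\in\,]0,+\infty[^3$, every run with this fixed smoothing that satisfies Assumption~\ref{as:1}, and every $\varrho>0$,
\begin{equation}\label{e:main}
\sum_{k:\ \|x_k\|_\infty\le\varrho}\|x_{k+1}-x_k\|\le\Lambda\,(\varrho+\eta).
\end{equation}
Consequently, either $\|x_k\|\to+\infty$, or $(x_k)$ converges to a critical point of $\Omega_\vt$.
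\end{theorem}
\begin{proof}
Let $\phi(R)=(R^2+\alpha^2)^{p/2}-\alpha^p$ and $R_0=\min\{\eta,\phi^{-1}(\beta^p)\}$. Let $U$ be either a shell $\{R/2<\|x\|_\infty\le R\}$ with $R\ge R_0$, or the cube $\{\|x\|_\infty\le R\}$ with $R=R_0$. We apply Lemma~\ref{l:pot} to the steps with $x\in U$, treating $\vt$ and $R$ as parameters. With $x_R=(R,0,\dots,0)$, we take
\[
t=\Omega_\vt(x)-\Psi_\vt(x_R),\qquad\tilde h=h,\qquad\tilde a=a.
\]

Since $\phi$ is concave in $R^2$, we have $\phi(R/2)\ge\phi(R)/4$. Using this for shells and the definition of $R_0$ for the cube, we obtain $S(x)/S(x_R)\in[1/4,N]$ and $T(x)/T(x_R)\in[2^{-q},N]$ on $U$. Hence $t$ is bounded and definable.

Next, $a\ge1/((N+1)R^2)$. If $R\ge\eta$, this follows from $\chi\ge T(x)^{-2/q}$. Otherwise $\beta^p\le\phi(R)$, so
\[
S(x)\le(N+1)\phi(R)\le(N+1)R^2(R^2+\alpha^2)^{p/2-1}\le(N+1)R^2\sigma_n^{p-2}
\]
for all $n$, and the bound comes from $W$.

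Finally, $a\ge\chi+(R^2+\alpha^2)^{p/2-1}/S(x)$, which gives $A_{nn}\le a\,(R/|x_n|)^{2-p}$ when $x_n\ne0$. Along a definable curve, $x_n=0$ implies $\dot x_n=0$ outside $Z$. Therefore
\[
\|\dot x\|_A\le\sqrt a\,v,\qquad v=\frac2pR^{1-p/2}\sum_n\Big|\frac{d}{dt}|x_n|^{p/2}\Big|.
\]
Each $|x_n|\le R$ has at most $C$ monotone pieces. Thus $v$, extended by zero, has a definable primitive and $\int v\le CR$. Lemma~\ref{l:curve} with $\dot\vt=0$ now gives \eqref{e:hyp}.

Let $t_k=\Omega_\vt(x_k)-\Psi_\vt(x_R)$, a nonincreasing sequence. If $x_k\in U$, Lemma~\ref{l:desc} and \eqref{e:pot} give
\[
\|x_{k+1}-x_k\|\le\sqrt{2h_k/a_k}\le\frac{\sqrt2}{\mu}\big(\psi(t_k)-\psi(t_{k+1})\big).
\]
These terms sum to at most $CR$. Summing over the cube and the shells $R=2^jR_0<2\varrho$, $j\ge1$, proves \eqref{e:main}.

Suppose that $\|x_k\|_\infty\le\varrho$ infinitely often. Each passage from this cube to the outside of the cube of radius $\varrho+1$ contributes at least $1$ to the sum \eqref{e:main} for $\varrho+1$. So the sequence is bounded, has finite length, and converges. For fixed $\vt$ the matrices $A_k$ are bounded, hence $g_k+r_k\to0$. The limit is critical because $\partial\Phi$ has a closed graph.
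\end{proof}

\subsection{Convergence analysis for decreasing smoothing}

\begin{assumption}\label{as:2}
The schedule is componentwise nonincreasing, with limit $\vt_*=(\alpha_*^p,\beta_*^p,\eta_*^q)\in[0,+\infty[^3$. All pairs $(x_k,\vt_k)$ lie in one $H$-regular set $X\times P$, and $\chi_k\le H$.
\end{assumption}

\begin{remark}\label{r:B}
Suppose that $0<R_-\le\|x\|_q\le R_+$ on $\dom\Phi$, with $B\ge2$ and $\theta^{B-2}R_+\le R_-$. Then TR-VMFB accepts one of its first $B-1$ trials, so $\rho_k\ge\theta^{B-2}R_-$. Assumption~\ref{as:2} thus holds, for some $H$, for every nonincreasing schedule. By \eqref{e:par1} and the descent inequality, $\Phi(x_k)$ is then bounded as well.
\end{remark}

\begin{theorem}\label{th:var}
Consider a run satisfying Assumptions~\ref{as:1} and~\ref{as:2}.\\
(i) With $e_k=\|\vt_k-\vt_*\|_1$, we have $\sum_k\|x_{k+1}-x_k\|_{A_k}\le\Lambda\big(1+\sum_k\sqrt{e_k}\big)$.\\
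(ii) Suppose that $\vt_k=\vt(k)$, where $\vt(\cdot)$ belongs to a given definable family of nonincreasing maps from $[0,+\infty[$ to $]0,+\infty[^3$. Then
\[
\sum_{k}\|x_{k+1}-x_k\|_{A_k}\le\Lambda.
\]
In both cases, $\Lambda$ depends only on $(N,p,q,\gb,\kappa,H)$ and on the given families.
\end{theorem}

Item (i) covers geometric decay. Item (ii) covers $\vt_{k,i}=\vt_{*,i}+b_i(k+k_0)^{-s_i}$ for arbitrary fixed exponents $s_i>0$, uniformly in $\vt_*$, $b_i$ and $k_0>0$.

\begin{proof}
Call a step \emph{regular} if $x,z\in X$, $\vt\in P$ and $\chi\le H$. By Proposition~\ref{p:par}, $\Psi$ is bounded and definable on $X\times P$, and regular steps satisfy $W\preceq A\preceq CW$. Along a definable curve of regular steps, set
\[
v=\sum_n\Big|\frac{d}{d\tau}|x_n|^{p/2}\Big|+\sum_i\Big|\frac{d}{d\tau}\sqrt{\vt_i}\Big|.
\]
As before, $v$ has a definable primitive and $\int v\le C$. Moreover, $\|\dot x\|_A\le Cv$. So \eqref{e:par1} and \eqref{e:curve} give
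\begin{equation}\label{e:reg}
\Big|\frac{d}{d\tau}\Omega_\vt(x)-\langle\partial_\vt\Psi_\vt(x),\dot\vt\rangle\Big|\le C\big(\sqrt h\,v+h/d_Z\big).
\end{equation}

Treat $\vt_*$ as a parameter, and consider the regular steps with $\vt\ge\vt_*$. Set
\[
e=\|\vt-\vt_*\|_1,\qquad t=\Omega_\vt(x)+C_0e,\qquad\tilde h=h+e,\qquad\tilde a=R=1.
\]
Take $Z$ adapted also to the entries of $\vt-\vt_*$. Then $\|\dot\vt\|_1\le Ce/d_Z$, and \eqref{e:hyp} follows from \eqref{e:par1} and \eqref{e:reg}. Lemma~\ref{l:pot} provides a definable family of potentials $\psi_{\vt_*}$, with values in $[0,C]$, such that
\begin{equation}\label{e:pot2}
\psi_{\vt_*}'\ge(h+e)^{-1/2}\quad\text{almost everywhere on }[t-h,t],\text{ whenever }h>0.
\end{equation}

Along the run, monotonicity gives $\|\vt_{k+1}-\vt_k\|_1=e_k-e_{k+1}$. Hence $t_{k+1}\le t_k-\mu h_k$, by \eqref{e:par1} and Lemma~\ref{l:desc}. When $h_k>0$, it follows that
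\[
\psi_{\vt_*}(t_k)-\psi_{\vt_*}(t_{k+1})\ge\frac{\mu h_k}{\sqrt{h_k+e_k}}\ge\mu\big(\sqrt{h_k}-\sqrt{e_k}\big).
\]
Summation proves (i). Item (ii) is proved in Appendix~\ref{a:var}.
\end{proof}

It remains to identify the limit.

\begin{theorem}\label{th:crit}
Consider the setting of Theorem~\ref{th:var}(ii), or that of Theorem~\ref{th:var}(i) with $\sum_k\sqrt{e_k}<+\infty$. Then $(x_k)$ converges to some $\hat x\in\dom\Phi$. Let $E$ be the subspace of vectors supported in the support of $\hat x$. The point $\hat x$ is critical for $\Omega_{\vt_*}+\iota_E$. It is critical for $\Omega_{\vt_*}$ in each of the following cases:\\
(a) $\alpha_*>0$;\\
(b) $p\ge1$ and $\sum_k\alpha_k^{1-p/2}=+\infty$;\\
(c) $p<1$ and $\partial(\Phi+\iota_E)(\hat x)=\partial\Phi(\hat x)+E^\perp$.
\end{theorem}
\begin{proof}
We have $\sum_k\delta_k<+\infty$ and $A_k\succeq I/C_0$, so $x_k\to\hat x$. Lower semicontinuity gives $\Phi(\hat x)\le H$. Let $J$ be the support of $\hat x$, and let $\hat g\in E$ be the gradient at $\hat x$ of the restriction of $\Psi_{\vt_*}$ to $E$.

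For $n\in J$, the entries $(A_k)_{nn}$ are bounded, so $r_{k,n}\to-\hat g_n$ by \eqref{e:step}. Moreover, $\|r_k\|_{A_k^{-1}}\le C$ and $(A_k)_{nn}x_{k,n}^2\le C|x_{k,n}|^p$. Therefore
\[
\Big|\sum_{n\notin J}r_{k,n}x_{k+1,n}\Big|\le C\Big(\delta_k+\sum_{n\notin J}|x_{k,n}|^{p/2}\Big)\to0.
\]
For $u\in E$, we can thus pass to the limit in $\Phi(u)\ge\Phi(x_{k+1})+\langle r_k,u-x_{k+1}\rangle$. This gives $-\hat g\in\partial(\Phi+\iota_E)(\hat x)$, which is the first claim.

If $\alpha_*=0$ and $p<1$, every element of $\hat g+E^\perp$ is a Fr\'echet subgradient of $\Psi_{\vt_*}$ at $\hat x$, since $|u_n|^p$ dominates linear terms near $0$. This settles (c), given (a).

In cases (a) and (b), $\sum_k\alpha_k^{1-p/2}$ diverges, while $\|g_k+r_k\|\le C\alpha_k^{p/2-1}\delta_k$. As $(\delta_k)$ is summable, $g_k+r_k\to0$ along a subsequence. Along a further subsequence, the vectors with entries $x_{k,n}(x_{k,n}^2+\alpha_k^2)^{p/2-1}$ converge. Their limit lies in $\partial\|\cdot\|_1(\hat x)$ if $(p,\alpha_*)=(1,0)$, and is otherwise the gradient of $S/p$ at $(\hat x,\vt_*)$. Hence $g_k$ tends to a Fr\'echet subgradient $g_*$ of $\Psi_{\vt_*}$ at $\hat x$. Closedness of the graph gives $-g_*\in\partial\Phi(\hat x)$.
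\end{proof}

\section{Application to the mass spectrometry model}\label{s:app}

\subsection{Problem statement and guarantees}
In \cite{spoq}, a spectrum $y\in\R^M$ is decomposed over a dictionary $D\in\R^{M\times N}$ of isotopic patterns. The data term is $\Phi=\iota_F$, where
\[
F=\{x\in[0,x_{\max}]^N:\ \|Dx-y\|\le\xi\}\ne\varnothing.
\]

\begin{corollary}
(i) With fixed smoothing, the TR-VMFB iterates have length at most $\Lambda(x_{\max}+\eta)$, where $\Lambda$ depends only on $(N,p,q,\underline\gamma,\gb)$.\\
(ii) Let $\xi<\|y\|$, let $B$ be as in Remark~\ref{r:B}, and take
\[
(\alpha_k,\beta_k,\eta_k)=(k+1)^{-s}(\alpha_0,\beta_0,\eta_0),\qquad s>0.
\]
Then the iterates have finite length. Their limit $\hat x$ is critical for $\log(\|\cdot\|_p/\|\cdot\|_q)+\iota_F$ if $p\ge1$ and $s\le2/(2-p)$. The same holds for $p<1$ and all $s>0$, provided that some $u\in F$ supported in the support of $\hat x$ satisfies $\|Du-y\|<\xi$.
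\end{corollary}
\begin{proof}
The intersections of a box with a convex quadratic sublevel set form one semi-algebraic family, whatever $M$. Since $\Phi(x_k)=0$, item (i) follows from Theorem~\ref{th:fixed}. In (ii), the compact set $F$ avoids the origin, so Theorems~\ref{th:var}(ii) and~\ref{th:crit} apply. The point $u$ ensures the sum rule in case (c), by \cite[Thm.~23.8]{roc}, as the box and $E$ are polyhedral.
\end{proof}

\subsection{Influence of the schedule}
Definability of the schedule cannot be removed from Theorem~\ref{th:var}(ii), even for schedules within constant factors of power laws.

\begin{proposition}
Let $N=1$, $F=[1,2]$, $B\ge3$, $\theta=1/2$ and $\gamma_k=1$. Set
\[
\alpha_k^p=\frac1{(k+1)^2},\qquad\eta_k^q=\frac1{k+1},\qquad
\beta_k^p=\frac{e^{K\sin\varphi_k}}{k+1},\qquad\varphi_k=\frac{\log(k+1)}{K}.
\]
This schedule decreases to $0$. If $K$ is large enough, the iterates equal $1$ infinitely often and equal $2$ infinitely often, for every $x_0\in F$.
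\end{proposition}
\begin{proof}
Monotonicity holds because $u\mapsto K\sin(u/K)-u$ is nonincreasing. The second trial radius is $x_k/2\le1$, so one of the first two trials is accepted and $\rho_k\ge1/2$. Thus $A_k\le4q$ for large $k$. Uniformly on $[1,2]$,
\[
(k+1)\Psi_{\vt_k}'(x)=x^{-q-1}-e^{K\sin\varphi_k}x^{-p-1}+o(1).
\]
Take $K$ large, and then $k$ large. The right side is at most $-2^{-q-2}$ when $\sin\varphi_k\ge1/2$, and at least $2^{-q-2}$ when $\sin\varphi_k\le-1/2$. Over each such phase, the sum of $1/(k+1)$ tends to $2\pi K/3$. The update is the projection of $x_k-\Psi_{\vt_k}'(x_k)/A_k$ onto $[1,2]$. If $K\ge2^{q+3}q$, each late phase therefore drives the iterate to $2$ or to $1$, respectively.
\end{proof}

\section{Conclusion}
The large Lipschitz constant of SPOQ does not affect the worst-case length of TR-VMFB runs. The bound is uniform in the smoothing and in the data, and away from the origin it extends to continuation towards the exact ratio at any power rate. The results concern first-order criticality, and do not assert that the limit is a minimizer. An explicit estimate of $\Lambda$ in terms of $N$, and a numerical comparison of schedules, are left for future work.

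\appendices
\section{Proof of Proposition~\ref{p:met}}\label{a:met}
Write $\Psi_\vt=\Psi_1-\Psi_2$, with $\Psi_1=\frac1p\log S$, $\Psi_2=\log\ell$ and $\ell=T^{1/q}$. Since $q\ge2$, the function $\ell$ is convex and $1$-Lipschitz. Also, $\chi\ge(q-1)/\ell(x)^2$.

(i) Concavity of $u\mapsto u^{p/2}$ gives
\begin{equation}\label{e:conc}
\sigma_n^p-\alpha^p\ge\tfrac p2\,\sigma_n^{p-2}x_n^2,
\end{equation}
so $\|x\|_W^2\le2/p$. The gradient bound follows from $\nabla\Psi_1=Wx$ and $\|\nabla\Psi_2\|\le1/\ell$. Next,
\begin{align*}
\nabla^2\Psi_1&=S^{-1}\Diag\big(((p-1)x_n^2+\alpha^2)\sigma_n^{p-4}\big)-p\,(Wx)(Wx)^\top,\\
\nabla^2\Psi_2&=(q-1)T^{-1}\Diag\big(|x_n|^{q-2}\big)-q\,\nabla\Psi_2\nabla\Psi_2^\top.
\end{align*}
Hence $-3W\preceq\nabla^2\Psi_1\preceq W$ and $-2\chi I\preceq\nabla^2\Psi_2\preceq\chi I$.

(ii) Let $\Delta=z-x$. As $\Psi_1$ is concave in $(x_n^2)_n$,
\[
\Psi_1(z)-\Psi_1(x)\le\tfrac12\sum_nW_{nn}(z_n^2-x_n^2)=\langle Wx,\Delta\rangle+\tfrac12\|\Delta\|_W^2.
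\]
Both $\ell(x)$ and $\ell(z)$ are at least $(\eta^q+\rho^q)^{1/q}$. Taylor's formula for the scalar function $-\log$ gives
\[
\Psi_2(x)-\Psi_2(z)\le-\frac{\ell(z)-\ell(x)}{\ell(x)}+\frac\chi2\big(\ell(z)-\ell(x)\big)^2
\le-\langle\nabla\Psi_2(x),\Delta\rangle+\frac\chi2\|\Delta\|^2.
\]
The last inequality uses the convexity and the Lipschitz bound of $\ell$. Adding the two estimates proves (ii).

\section{Proof of Proposition~\ref{p:par}}\label{a:par}
The bounds on $S$, $T$ and $W$ follow from \eqref{e:conc} and $\sigma_n\le2H$. We compute
\[
\partial_{\vt_1}\Psi_\vt=\frac1{pS}\sum_n\big((\alpha/\sigma_n)^{2-p}-1\big),\qquad
\partial_{\vt_2}\Psi_\vt=\frac1{pS},\qquad
\partial_{\vt_3}\Psi_\vt=-\frac1{qT}.
\]
These functions are bounded, which is the first part of \eqref{e:par1}.

Let $\Delta=z-x$. The inequality $|u^{p/2}-1|\le|u-1|$, valid for $u\ge0$, gives
\[
|S(z)-S(x)|\le\sum_n\sigma_n^{p-2}|z_n^2-x_n^2|\le C\big(\|\Delta\|_W+\|\Delta\|_W^2\big).
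\]
Since $S$ is bounded, this implies $|S(z)-S(x)|\le C\|\Delta\|_W$. Likewise, $|T(z)-T(x)|\le C\|\Delta\|\le C\|\Delta\|_W$.

Between $x$ and $z$, the quantity $(\alpha/\sigma_n)^{2-p}\in[0,1]$ changes by at most $C|\Delta_n|/\sigma_n$. This follows from the mean value theorem if $|\Delta_n|\le\sigma_n/2$, and is trivial otherwise. Furthermore,
\[
|\Delta_n|/\sigma_n\le\alpha^{-p/2}\sigma_n^{p/2-1}|\Delta_n|\le C\vt_1^{-1/2}\|\Delta\|_W.
\]
As $\vt$ is bounded, we obtain \eqref{e:par2}. Applying it with $2H$ in place of $H$ and letting $z\to x$ gives the second part of \eqref{e:par1}.

\section{Proof of Theorem~\ref{th:var}(ii)}\label{a:var}
We restrict the family to the schedules with values in $P$. For real $\tau\ge0$, a \emph{step at time $\tau$} is a regular step with $\vt=\vt(\tau)$. For such a step, set
\[
t=\Omega_{\vt(\tau)}(x),\qquad t^+=\Omega_{\vt(\tau+1)}(z).
\]
Along the run, $t_k^+=t_{k+1}$. We will show that truncations of the potentials $\psi_{\vt(\tau)}$ decrease along the run, up to summable errors.

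\emph{1) One iteration along a definable curve.}
Consider a definable curve assigning a step at time $\tau$ to each $\tau$ in some set, with $Z$ and $v$ as in \eqref{e:reg}. Let $k$ be an integer in its domain with $d_Z(k)\ge C_1$, where $C_1$ is a large constant. Then $[k,k+1]$ lies in the domain. By \eqref{e:dbl}, $h$, $\alpha$ and each $|x_n|$ vary there by a factor at most $2$. The matrices $A(\tau)$ are therefore comparable on this interval.

Put $s_k=\int_k^{k+1}v$, so that $\sum_ks_k\le C$. Lemma~\ref{l:desc} and \eqref{e:reg} give, respectively,
\begin{align*}
t^+(k)&\le t(k)+\int_k^{k+1}\langle\partial_\vt\Psi_{\vt(\tau)}(z(k)),\dot\vt(\tau)\rangle\,d\tau-\mu h(k),\\
t(k+1)&\ge t(k)+\int_k^{k+1}\langle\partial_\vt\Psi_{\vt(\tau)}(x(\tau)),\dot\vt(\tau)\rangle\,d\tau-C\Big(\sqrt{h(k)}\,s_k+\frac{h(k)}{C_1}\Big).
\end{align*}
We have $\|z(k)-x(\tau)\|_{A(\tau)}\le C(\sqrt{h(k)}+s_k)$. By \eqref{e:par2}, the two integrals thus differ by at most $C(\sqrt{h(k)}+s_k)s_k$. For $C_1$ large enough, Young's inequality yields
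\begin{equation}\label{e:shift}
t^+(k)\le t(k+1)-\tfrac\mu2h(k)+Cs_k^2\le t(k+1)-\tfrac\mu4h(k+1)+Cs_k^2.
\end{equation}

\emph{2) Truncated potentials.}
Let $w\ge1$ be a definable $1$-Lipschitz function of $\tau$, to be chosen later. For a parameter $\epsilon\in\,]0,1]$, put $\lambda(\tau)=\epsilon/w(\tau)$. Note that $\lambda(\tau+1)/\lambda(\tau)\in[1/2,2]$. Define
\[
V_\epsilon^+(\tau,t)=\int_{-\infty}^t\min\Big\{\psi_{\vt(\tau)}'(u),\frac1{\lambda(\tau)}\Big\}du,\qquad
V_\epsilon^-(\tau,t)=-\int_t^{+\infty}\min\Big\{\psi_{\vt(\tau)}'(u),\frac1{\lambda(\tau)}\Big\}du.
\]
Both functions are definable, being sums of at most $C$ increments of $\psi_{\vt(\tau)}$ and of a linear function. Both are bounded by $C$ in absolute value, and are nondecreasing and $1/\lambda(\tau)$-Lipschitz in $t$. As functions of $\epsilon$, $V^+_\epsilon$ is nonincreasing and $V^-_\epsilon$ is nondecreasing.

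Call $\tau$ \emph{$\epsilon$-good} if, for both signs and for every step at time $\tau$,
\begin{equation}\label{e:good}
V_\epsilon^\pm(\tau+1,t^+)\le V_\epsilon^\pm(\tau,t)-\tfrac\mu8\sqrt h+2\lambda(\tau).
\end{equation}
Otherwise, call it \emph{$\epsilon$-bad}. These are definable conditions.

\emph{3) Bad times are rare.}
We claim that
\begin{equation}\label{e:bad}
\sum_{k\in\N,\ k\ \epsilon\text{-bad}}\frac1{w(k)}\le\frac C\epsilon.
\end{equation}
At each bad real time, choose definably a sign and a step that violate \eqref{e:good}. Let $G(\tau)=V_\epsilon^\pm(\tau,t(\tau))$, with the chosen sign. Take $Z$ adapted also to $G$ and to the sign, which is then locally constant outside $Z$.

Let $k$ be a bad integer with $d_Z(k)\ge C_1$. Write $h'=h(k+1)$ and $\lambda'=\lambda(k+1)$. We use \eqref{e:shift}, the Lipschitz bound, and \eqref{e:pot2} with $\vt_*=\vt(k+1)$ and $e=0$. Together with $\min\{\sqrt{h'},h'/\lambda'\}\ge\sqrt{h'}-\lambda'$, they give
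\begin{align*}
V_\epsilon^\pm(k+1,t^+(k))&\le G(k+1)-\tfrac\mu4\min\{\sqrt{h'},h'/\lambda'\}+Cs_k^2/\lambda'\\
&\le G(k+1)-\tfrac\mu8\sqrt{h(k)}+\lambda(k)+Cs_k^2/\lambda(k).
\end{align*}
Since \eqref{e:good} fails, $\lambda(k)<|G(k+1)-G(k)|+Cs_k^2/\lambda(k)$. Hence
\[
\lambda(k)\le|G(k+1)-G(k)|+Cs_k.
\]
The right side sums to at most $C$, because $G$ is bounded and has at most $C$ monotone pieces. There are at most $C$ other bad integers, and $\lambda\le1$. This proves \eqref{e:bad}.

\emph{4) Summation over good times.}
Let $\ue(\tau)$ be the infimum of the $\epsilon\in\,]0,1]$ for which $\tau$ is $\epsilon$-good, with $\ue(\tau)=1$ if there is none. We claim that every definable set $\mathcal J$ of $1$-good times satisfies
\begin{equation}\label{e:sum}
\sum_{k\in\mathcal J\cap\N}\sqrt{h_k}\le C+C\sum_{k\in\mathcal J\cap\N}\frac{\ue(k)}{w(k)}.
\end{equation}
On $\mathcal J$, choose definably $\epsilon(\tau)\le\ue(\tau)+(\tau+1)^{-2}$ such that $\tau$ is $\epsilon(\tau)$-good. Split $\mathcal J$ into at most $C$ points and intervals on which $\epsilon(\cdot)$ is monotone. Use $V=V^+$ on the pieces where $\epsilon(\cdot)$ is nondecreasing, and $V=V^-$ on the others. If $k$ and $k+1$ lie in the same piece, then
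\[
V_{\epsilon(k+1)}(k+1,t_{k+1})\le V_{\epsilon(k)}(k+1,t_k^+).
\]
Thus \eqref{e:good} telescopes along the run on each piece. As $V$ is bounded, \eqref{e:sum} follows.

\emph{5) First choice of $w$.}
Take $w=1$, and denote the resulting function $\ue$ by $\ue_1$. Let $Z_1\ni0$ be adapted to $\ue_1$, and set $w_2=1+d_{Z_1}$. By piecewise monotonicity, for each $k\in\N$ there are at least $w_2(k)/2$ integers $k'$ with $\ue_1(k')\ge\ue_1(k)$. If $\ue_1(k)>0$, they are all $(\ue_1(k)/2)$-bad. So \eqref{e:bad} gives $\ue_1(k)\le C/w_2(k)$.

By \eqref{e:bad} again, at most $C$ integers are $1$-bad, and $h_k\le C$ for these. Therefore \eqref{e:sum} yields, for \emph{every} definable set $\mathcal J$ of times,
\begin{equation}\label{e:rough}
\sum_{k\in\mathcal J\cap\N}\sqrt{h_k}\le C+C\sum_{k\in\mathcal J\cap\N}\frac1{w_2(k)}.
\end{equation}

\emph{6) Second choice of $w$.}
Now take $w=w_2$, and denote the resulting function $\ue$ by $\ue_2$. By \eqref{e:bad} and \eqref{e:rough}, the times that are $1$-bad for this choice contribute at most $C$ to $\sum_k\sqrt{h_k}$. In view of \eqref{e:sum}, it remains to bound $\sum_k\ue_2(k)/w_2(k)$.

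For $\epsilon\in\,]0,1[$, let $Q(\epsilon)$ be the supremum of $\max_Iw_2/\min_Iw_2$ over all values of the other parameters and all compact intervals $I\subset\{\ue_2>\epsilon\}$. Set $Q(\epsilon)=1$ if there is no such interval. All times in such an interval are $\epsilon$-bad, so
\[
\log\frac{\max_Iw_2}{\min_Iw_2}\le\int_I\frac{d\tau}{w_2(\tau)}\le1+2\sum_{k\in I\cap\N}\frac1{w_2(k)}\le\frac C\epsilon.
\]
Thus $Q$ is finite. It is also definable and nonincreasing, so polynomial boundedness improves this estimate to $Q(\epsilon)\le C\epsilon^{-C}$.

The set $\{\ue_2>\epsilon\}$ is a union of at most $C$ intervals on which $w_2$ is affine with slope $\pm1$. On each of them, the sum of $1/w_2(k)$ is at most $1+\log Q(\epsilon)$. Consequently,
\[
\sum_k\frac{\ue_2(k)}{w_2(k)}=\int_0^1\sum_{k:\ \ue_2(k)>\epsilon}\frac1{w_2(k)}\,d\epsilon\le C\int_0^1\log(2/\epsilon)\,d\epsilon\le C.
\]
Hence $\sum_k\delta_k\le\sum_k\sqrt{2h_k}\le C$, which proves Theorem~\ref{th:var}(ii).

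\begin{thebibliography}{99}
\bibitem{soot} A. Repetti, M. Q. Pham, L. Duval, E. Chouzenoux, and J.-C. Pesquet, ``Euclid in a taxicab: Sparse blind deconvolution with smoothed $\ell_1/\ell_2$ regularization,'' \emph{IEEE Signal Process. Lett.}, vol.~22, 2015.
\bibitem{spoq} A. Cherni, E. Chouzenoux, L. Duval, and J.-C. Pesquet, ``SPOQ $\ell_p$-over-$\ell_q$ regularization for sparse signal recovery applied to mass spectrometry,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020. arXiv:2001.08496.
\bibitem{vmfb} E. Chouzenoux, J.-C. Pesquet, and A. Repetti, ``Variable metric forward-backward algorithm for minimizing the sum of a differentiable function and a convex function,'' \emph{J. Optim. Theory Appl.}, vol.~162, 2014.
\bibitem{pend} P. Zheng, E. Chouzenoux, and L. Duval, ``PENDANTSS: Penalized norm-ratios disentangling additive noise, trend and sparse spikes,'' arXiv:2301.01514, 2023.
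\bibitem{abs} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol.~137, 2013.
\bibitem{zyp} L. Zeng, P. Yu, and T. K. Pong, ``Analysis and algorithms for some compressed sensing models based on L1/L2 minimization,'' arXiv:2007.12821, 2020.
\bibitem{zhw} Y. Zhao, Y. Hu, and H. Wang, ``A unified fractional regularization framework for sparse recovery,'' arXiv:2604.23184, 2026.
\bibitem{yh} L. Yu and N. Huang, ``Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: Theory and algorithm,'' arXiv:2605.25397, 2026.
\bibitem{ddfg} I. Daubechies, R. DeVore, M. Fornasier, and C. S. G\"unt\"urk, ``Iteratively reweighted least squares minimization for sparse recovery,'' \emph{Comm. Pure Appl. Math.}, vol.~63, 2010.
\bibitem{wzw} H. Wang, H. Zeng, and J. Wang, ``Convergence rate analysis of proximal iteratively reweighted $\ell_1$ methods for $\ell_p$ regularization problems,'' arXiv:2007.05747, 2020.
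\bibitem{tao} M. Tao, ``Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka-\L{}ojasiewicz framework,'' arXiv:2609.28306, 2026.
\bibitem{tao2} M. Tao, ``Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods,'' arXiv:2608.20859, 2026.
\bibitem{fgp} P. Frankel, G. Garrigos, and J. Peypouquet, ``Splitting methods with variable metric for KL functions,'' arXiv:1405.1357, 2014.
\bibitem{kur} K. Kurdyka, ``On gradients of functions definable in o-minimal structures,'' \emph{Ann. Inst. Fourier}, vol.~48, 1998.
\bibitem{dak} D. D'Acunto and K. Kurdyka, ``Bounding the length of gradient trajectories,'' \emph{Ann. Polon. Math.}, vol.~127, 2021.
\bibitem{bdlm} J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, ``Characterizations of \L{}ojasiewicz inequalities: Subgradient flows, talweg, convexity,'' \emph{Trans. Amer. Math. Soc.}, vol.~362, 2010.
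\bibitem{josz} C. Josz, ``Global convergence of the gradient method for functions definable in o-minimal structures,'' arXiv:2303.03534, 2023.
\bibitem{bp} J. Bolte and E. Pauwels, ``Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs,'' \emph{Math. Oper. Res.}, vol.~41, 2016.
\bibitem{mil} C. Miller, ``Expansions of the real field with power functions,'' \emph{Ann. Pure Appl. Logic}, vol.~68, 1994.
\bibitem{vdd} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
\bibitem{vds} L. van den Dries and P. Speissegger, ``O-minimal preparation theorems,'' in \emph{Model Theory and Applications}, Quad. Mat., vol.~11, 2002.
\bibitem{nv} N. Nguyen and G. Valette, ``Lipschitz stratifications in o-minimal structures,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol.~49, 2016.
\bibitem{roc} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
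\end{thebibliography}
\end{document}
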